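# The Size of Online Monotone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online monotone optimization replaces the convex losses of online convex optimization by straight line integrals of monotone maps. We ask how many losses this adds. In $n$ dimensions, Lipschitz convex losses have metric entropy of order $\epsilon^{-n/2}$. We prove that the losses of bounded monotone maps have entropy of order exactly $\epsilon^{-1}\log^{3/2}(1/\epsilon)$ for $n=2$ and $\epsilon^{-(n-1)}$ for $n\ge3$. The maps need not be continuous, and their losses satisfy a uniform Hölder bound of exponent only $1/2$. The proof also determines, up to logarithms, the cost of approximating the best fixed strategy in retrospect. Over $T$ rounds, deterministic algorithms need $T\epsilon^{-n}$ map evaluations. Randomized algorithms need only $\epsilon^{-\max(2,n-1)}$, however large $T$ is, and this is optimal for large $T$.

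## Introduction

Gemp and Mahadevan [1] proposed online monotone optimization (OMO) to measure the performance of a team of learners. Each round is described by a monotone map and a reference vector. A strategy is charged the integral of the map along the segment that joins the reference vector to it. Subgradient maps give back online convex optimization (OCO), while other maps can give non-convex losses. This invites a quantitative question: how much larger is OMO than OCO?

The usual measure of size is metric entropy, the number of bits needed to describe a loss to accuracy $\epsilon$. For Lipschitz convex functions it has order $\epsilon^{-n/2}$ by Bronshtein's theorem [4, 5]. Later work on OMO [2, 3] concerns regret guarantees, and we know of no entropy bound for its losses. The convex theory does not apply, because there is no potential. The theory of Hölder classes [6] does apply, but it only gives $O(\epsilon^{-2n})$.

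A related question is computational. Both [1] and [2] leave open how to approximate $u_T$, the best fixed strategy in retrospect, and their experiments use an equilibrium in its place. Recovering a loss is a problem of parametric integration, for which Heinrich and Sindambiwe [7] gave multilevel Monte Carlo methods. For one map with bounded derivatives, their results lead to the exponent $n-1$ when $n\ge3$. Monotone maps, however, may jump.

We answer both questions with no smoothness assumption. Section 1 collects background. Section 2 bounds the entropy, and Section 3 turns that argument into algorithms for $u_T$. Section 4 constructs the instances that give the lower bounds. Three auxiliary lemmas are proved in the Appendix.

# 1 Technical Background

Let $n\ge2$ and $d=n-1$, and let $\mathcal X$ be the closed Euclidean unit ball of $\mathbb R^n$. The constants $c,C>0$ depend only on $n$ and may change from line to line. The accuracy $\epsilon$ is always sufficiently small.

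A map is monotone if $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. Let $\mathcal M$ be the set of monotone maps $F:\mathcal X\to\mathbb R^n$ with $\|F\|\le1$. A set valued map is represented by any selection. Dropping the reference scalar, which only shifts the loss, the OMO losses are

$$f_{F,o}(x)=\int_0^1\langle F(o+\tau(x-o)),x-o\rangle\,d\tau,\qquad \mathcal L=\{f_{F,o}:F\in\mathcal M,\ o\in\mathcal X\}.$$

The entropy $H(\mathcal F,\epsilon)$ is the logarithm of the least number of functions needed to approximate every member of $\mathcal F$ uniformly within $\epsilon$.

We use the following facts about monotone operators on $\mathbb R^n$ [8]. A maximal monotone map has closed graph and convex values, and it has full domain if its range is bounded. The sum of two maximal monotone maps is maximal if one has full domain. A monotone map on a compact convex set $Q$ has a maximal extension with domain $Q$. By Minty's theorem, if $A$ is maximal monotone, every $\mu\in\mathbb R^n$ has a unique *Minty decomposition* $\mu=\xi+p$ with $p\in A(\xi)$. We also use Kirszbraun's theorem that nonexpansive maps between subsets of Euclidean spaces extend to the whole space.

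**Lemma 1.** *Let $Q\subset\mathbb R^n$ be nonempty, compact and convex, and let $K$ be a closed ball, both within distance $C$ of the origin. Every monotone $\Phi:Q\to K$ has a maximal monotone extension $A$ with domain $\mathbb R^n$ and values in $K$, whose Minty decompositions can each be computed within $\eta\le1/2$ from $O(\log(1/\eta))$ evaluations of $\Phi$.*

**Lemma 2.** *Every loss satisfies $|f_{F,o}(x)-f_{F,o}(x')|\le8\|x-x'\|^{1/2}$. Since $f_{F,o}(x)=-f_{F,x}(o)$, the same bound holds in $o$.*

The planar case uses one deep result. Let $\mathcal W_p$ be the class of continuous functions $\phi$ on $\mathbb R^2/\mathbb Z^2$ for which $\phi$ and its weak derivatives $\partial_1\phi$, $\partial_2\phi$, $\partial_1\partial_2\phi$ have $L^p$ norm at most one. Then

$$H(\mathcal W_2,\epsilon)\asymp H(\mathcal W_\infty,\epsilon)\asymp\epsilon^{-1}\log^{3/2}(1/\epsilon).\tag{1}$$

The case $p=2$ is due to Kuelbs and Li [9] together with Talagrand's small ball theorem for the Brownian sheet [10]. The case $p=\infty$ is due to Temlyakov [11]. Both are stated in terms of entropy numbers in [12, (1.3) and (1.7)].

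# 2 Size of the Framework

**Theorem 1.** *The OMO losses satisfy*

$$H(\mathcal L,\epsilon)\asymp E_n(\epsilon):=\begin{cases}\epsilon^{-1}\log^{3/2}(1/\epsilon),&n=2,\\ \epsilon^{-(n-1)},&n\ge3.\end{cases}$$

*The lower bound holds already for $o=0$ and maps with Lipschitz constant one.*

We prove the upper bound here and the lower bound in Section 4. The plan is to make the rays from $o$ parallel, cut the graph of the map into $d$-dimensional slices, and cover the slices.

## 2.1 From Losses to Slices

Put $\kappa=2+\sqrt n$, $R=\kappa+1$ and $Y=[-1,1]^d$. Let $\mathcal A$ be the set of maximal monotone maps on $\mathbb R^d\times\mathbb R$ whose values have norm at most $\kappa$. For $A\in\mathcal A$, let $a(y,z)$ be the last coordinate of a selection of $A$. It is nondecreasing in $z$. For $y\in Y$ and $|\sigma|\le R$, define

$$g_A(y,z)=\int_0^z a(y,s)\,ds,\qquad j_A(y,\sigma)=\arg\min_{z\in\mathbb R}\Big[g_A(y,z)+\tfrac12(z-\sigma)^2\Big],$$

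$$h_A(y,\sigma)=\int_{-R}^{\sigma}j_A(y,s)\,ds.$$

We call $j_A(\cdot,\sigma)$ a *slice*. As a proximal map, $j_A$ is 1-Lipschitz in $\sigma$. Also $|j_A|\le2R$.

Write $z=j_A(y,\sigma)$. Then $\sigma-z$ lies between the left and right limits of $a(y,\cdot)$ at $z$. Since $A$ is bounded and has closed graph and convex values, there is a vector $v$ with

$$(v,\sigma-z)\in A(y,z).\tag{2}$$

Applying monotonicity to two such points shows that every slice belongs to the following class. Let $\mathcal J$ consist of the functions $j:Y\to[-2R,2R]$ that admit a map $v:Y\to\mathbb R^d$ with $\|v\|\le\kappa$ and

$$(j(y)-j(y'))^2\le\langle v(y)-v(y'),y-y'\rangle\qquad\forall y,y'\in Y.\tag{3}$$

The class $\mathcal J$ is convex, because (3) is a convex condition on $(j,v)$.

**Lemma 3.** *Fix $o$. To each $F\in\mathcal M$ one can attach maps $A_{k,i}\in\mathcal A$, for $k\ge0$ and $1\le i\le2n$, with the following properties.*

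1. *A rule depending only on $o$ converts uniform $\delta_k$-approximations of the functions $h_{A_{k,i}}$ into a uniform approximation of $f_{F,o}$ with error at most $C\sum_k2^{-k}\delta_k$.*
2. *A Minty decomposition for $A_{k,i}$ can be computed within $\eta$ from $O(\log(1/\eta))$ evaluations of $F$.*

*Proof.* Divide $\mathcal X\setminus\{o\}$ into the shells $2^{-k}\le\|x-o\|_\infty\le2^{1-k}$. Divide each shell into $2n$ pieces according to the faces of the cube. After a signed permutation of coordinates, a piece consists of the points

$$x=o+2^{1-k}r\theta,\qquad\theta=(y,1),\qquad r=\frac1{2-z},\qquad(y,z)\in Q\subset Y\times[0,1].$$

The set $Q$ is compact and convex, since the parametrization is projective. Empty pieces are assigned the zero map. Otherwise write $p=F(x)$, let $\bar p$ be its first $d$ coordinates, and set

$$\Phi(y,z)=(\bar p/r,\ \langle p,\theta\rangle).$$

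Then $\|\Phi\|\le\kappa$. For two points, $z-z'=1/r'-1/r$, and expanding gives

$$\langle\Phi(y,z)-\Phi(y',z'),(y-y',z-z')\rangle=\frac{\langle p-p',r\theta-r'\theta'\rangle}{rr'}\ge0.$$

This identity is a form of the classical projective invariance of infinitesimal rigidity [13]. Let $A=A_{k,i}$ be the extension of $\Phi$ from Lemma 1. This proves the second property.

A segment from $o$ crosses the piece along a set $\{y\}\times[0,\zeta]\subset Q$. Its contribution to the loss is

$$2^{1-k}\int_0^\zeta\frac{a(y,z)}{(2-z)^2}\,dz=2^{1-k}\left[\frac{g_A(y,\zeta)}{(2-\zeta)^2}-2\int_0^\zeta\frac{g_A(y,z)}{(2-z)^3}\,dz\right].\tag{4}$$

It remains to recover $g_A$ from $h_A$. Fix $y$ and let $\psi(z)=g_A(y,z)+z^2/2$. Its convex conjugate has derivative $j_A(y,\cdot)$, so on $[-R,R]$ the conjugate equals $h_A(y,\cdot)$ up to a constant. For $z\in[0,1]$ we have $\partial\psi(z)\subset[-R,R]$. Since $\psi(0)=0$, biconjugation gives

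$$g_A(y,z)=\sup_{|\sigma|\le R}[z\sigma-h_A(y,\sigma)]-\sup_{|\sigma|\le R}[-h_A(y,\sigma)]-z^2/2.\tag{5}$$

An error $\delta_k$ in $h_A$ changes (5) by at most $2\delta_k$, and hence (4) by at most $C2^{-k}\delta_k$. Summing over the shells proves the first property. □

## 2.2 Covering the Slices

Let $W=[-R,R]^d$. Condition (3) says exactly that

$$S:\ y+v(y)\ \longmapsto\ (y-v(y),\,2j(y))\tag{6}$$

is a well defined nonexpansive map from a subset of $W$ to $\mathbb R^n$. This is Minty's change of variables; see [14].

Approximating $S$ uniformly within $\delta$ determines $j$ only within $O(\sqrt\delta)$. The next lemma avoids this loss. It plays the part of the quadratic error estimate in Dudley's approximation of convex bodies [15].

Let $G_\delta$ be the vertices of a partition of $W$ into cubes of diameter at most $\delta\le C$, with $|G_\delta|\le C\delta^{-d}$. A *sketch* is a list of vectors $s_\gamma\in\mathbb R^n$ indexed by $\gamma\in G_\delta$. A pair $(m,w)\in W\times\mathbb R^n$ *fits* the sketch if

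$$\|w-s_\gamma\|^2\le\|m-\gamma\|^2+\delta^2\qquad\forall\gamma\in G_\delta.\tag{7}$$

**Lemma 4.** *If $(m,w)$ and $(m',w')$ fit the same sketch, then $\|w-w'\|^2-\|m-m'\|^2\le8\delta^2$.*

*Proof.* Write the midpoint $\bar m=(m+m')/2$ as a convex combination $\sum\lambda_\gamma\gamma$ of the vertices of a cube containing it. Put $\bar s=\sum\lambda_\gamma s_\gamma$. Jensen's inequality and (7) give

$$\|w-\bar s\|^2\le\|m-\bar m\|^2+\sum_\gamma\lambda_\gamma\|\gamma-\bar m\|^2+\delta^2\le\tfrac14\|m-m'\|^2+2\delta^2.$$

The same bound holds for $w'$. Now use $\|w-w'\|^2\le2\|w-\bar s\|^2+2\|w'-\bar s\|^2$. □

The quantity in Lemma 4 is the one that measures slices. For two pairs $(y+v,(y-v,2z))$ and $(y+v',(y-v',2z'))$ with the same $y$, the terms in $v-v'$ cancel:

$$\|w-w'\|^2-\|m-m'\|^2=4(z-z')^2.\tag{8}$$

**Lemma 5.** *$H(\mathcal J,\delta)\le C\delta^{-d}$ for all $\delta>0$.*

*Proof.* For each $j\in\mathcal J$, extend the map (6) to a nonexpansive map on $W$. Call a family $\mathcal P$ of these maps *$\Delta$-tight* if

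$$\|S(m)-S'(m')\|^2-\|m-m'\|^2\le\Delta^2\qquad\forall S,S'\in\mathcal P,\ m,m'\in W.$$

By (8), the corresponding functions $j$ are then within $\Delta/2$ of each other. The whole family is uniformly bounded, so it is $\Delta_0$-tight for a constant $\Delta_0$.

We show that a $\Delta$-tight family with $\Delta\le\Delta_0$ splits into at most $\exp(C\Delta^{-d})$ families that are $\Delta/2$-tight. Iterating and summing a geometric series then proves the lemma.

Let $t=1/36$. For $\gamma\in G_{\Delta/6}$, let $B_\gamma$ be the closed convex hull of $\{S(\gamma):S\in\mathcal P\}$. John's theorem, applied in the affine hull, gives a point $x_0$ and a centered ellipsoid $\mathcal E$ with

$$x_0+\mathcal E\subset B_\gamma\subset x_0+n\mathcal E.$$

By comparing volumes, there is a set $N_\gamma$ of at most $(1+2n/t)^n$ points with $B_\gamma\subset N_\gamma+t\mathcal E$. For $S\in\mathcal P$, the point $(1-t)S(\gamma)+tx_0$ lies in $B_\gamma$. We can therefore choose

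$$s_\gamma\in N_\gamma\cap\big((1-t)S(\gamma)+tB_\gamma\big).$$

Fix $m\in W$. The convex function $s\mapsto\|S(m)-s\|^2-\|m-\gamma\|^2$ is at most zero at $S(\gamma)$ and at most $\Delta^2$ on $B_\gamma$. It is thus at most $t\Delta^2=(\Delta/6)^2$ at $s_\gamma$. Hence the entire graph of $S$ fits the sketch $(s_\gamma)$.

At most $\exp(C\Delta^{-d})$ sketches occur. By Lemma 4, the maps sharing a sketch form a $\Delta/2$-tight family, because $8/36<1/4$. □

## 2.3 Proof of the Upper Bound

Let $\mathcal H=\{h_A:A\in\mathcal A\}$. We first show that $H(\mathcal H,\epsilon)\le CE_n(\epsilon)$.

Suppose $n\ge3$. At level $\ell\ge0$, divide $[-R,R]$ into $2^\ell$ equal intervals. The average of the slices over an interval is a uniform limit of Riemann averages, so it lies in the closure of the convex class $\mathcal J$. Approximate each average at level $\ell$ within $\epsilon2^{2\ell/3}$, using zero once this tolerance exceeds $2R$.

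Up to a null set, $[-R,\sigma]$ is a disjoint union of these intervals with at most one from each level. We therefore obtain $h_A$ within $2R\sum_\ell2^{-\ell}\epsilon2^{2\ell/3}\le C\epsilon$. By Lemma 5, the logarithm of the number of choices is at most

$$C\sum_{\ell\ge0}2^\ell(\epsilon2^{2\ell/3})^{-d}\le C\epsilon^{-d},$$

where the series converges because $d\ge2$.

Suppose $n=2$. For a slice $j$ and points $y_0<\dots<y_N$, condition (3) gives

$$\sum_i\frac{(j(y_{i+1})-j(y_i))^2}{y_{i+1}-y_i}\le v(y_N)-v(y_0)\le2\kappa.$$

The piecewise linear interpolants of the continuous function $j$ thus have uniformly bounded energy. Hence $j$ has a weak derivative with $\int|j'|^2\le2\kappa$. It follows that $h_A$, $\partial_yh_A$, $\partial_\sigma h_A$ and $\partial_y\partial_\sigma h_A$ are bounded in $L^2$. After even reflection and rescaling in each variable, $h_A\in C\mathcal W_2$. The claim now follows from (1).

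Finally, apply Lemma 3 with $\delta_k=\epsilon2^{k/2}$, using the zero approximation once $\delta_k\ge4R^2$. For a fixed $o$, this gives a $C\epsilon$-cover of the losses whose size has logarithm at most

$$2n\sum_kH(\mathcal H,\delta_k)\le CE_n(\epsilon).$$

By Lemma 2, we may restrict $o$ to an $\epsilon^2$-net of $\mathcal X$. This adds only $O(\log(1/\epsilon))$. □

## 2.4 Discussion of Roughness

The exponent in Lemma 2 cannot be improved. For $0<\lambda<1/2$, let $\chi(x_1)$ be $x_1/\lambda$ clipped to $[0,1]$, and set

$$F(x_1,x_2)=\tfrac13\big(\chi(x_1),\ x_2+\sqrt\lambda\,\chi(x_1)\big).$$

The symmetric part of its Jacobian is positive semi-definite almost everywhere, and $F\in\mathcal M$. With $o=0$, the losses at $(\lambda,1/2)$ and $(0,1/2)$ differ by at least $\sqrt\lambda/12$.

Such roughness requires a rapid increase of the map across the rays, and a bounded map cannot increase rapidly everywhere. Theorem 1 makes this precise: all bounded monotone maps together have the same order of entropy as the 1-Lipschitz ones.

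# 3 Derivation of Algorithms for the Best Strategy in Retrospect

Let $F_1,\dots,F_T\in\mathcal M$ have known reference vectors $o_1,\dots,o_T$. The strategy $u_T$ minimizes $\bar f=\frac1T\sum_tf_{F_t,o_t}$ over $\mathcal X$. A point $\hat u\in\mathcal X$ is *$\epsilon$-optimal* if $\bar f(\hat u)\le\bar f(u_T)+\epsilon$. One *evaluation* returns $F_t(x)$ for a chosen $t$ and $x\in\mathcal X$. We count evaluations in the worst case.

**Theorem 2.**

1. *For every $T$, a randomized algorithm finds an $\epsilon$-optimal point with probability at least $2/3$ from $C\epsilon^{-\max(2,n-1)}\log^C(1/\epsilon)$ evaluations. Every algorithm with this success probability needs $c\epsilon^{-(n-1)}$ evaluations, and also needs $c\epsilon^{-2}$ when $T\ge C\epsilon^{-2}$.*
2. *For deterministic algorithms, $CT\epsilon^{-n}\log(1/\epsilon)$ evaluations suffice and $cT\epsilon^{-n}$ are necessary.*

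Both upper bounds rest on the following procedure.

**Algorithm 1** Slice Recovery

> input: a map $A=A_{k,i}$, a level $\sigma$, an accuracy $\delta\le1/2$
>
> **for** $\gamma\in G_\delta$ **do**
>
> &emsp;approximate the Minty decomposition $(\gamma,\sigma)=(y_\gamma,z_\gamma)+(v_\gamma,\sigma-z_\gamma)$
>
> &emsp;record a vector $s_\gamma$ within $c\delta^2$ of $(y_\gamma-v_\gamma,2z_\gamma)$
>
> **end for**
>
> output: the function $\hat j(y)=\max\{z:(y+v,(y-v,2z))\text{ fits }(s_\gamma)\text{ for some }\|v\|\le\kappa\}$

Computing $\hat j(y)$ needs no further evaluations. It is a convex program in $n$ variables, because $\|v\|^2$ cancels from the two sides of (7).

**Lemma 6.** *Algorithm 1 uses $O(\delta^{-d}\log(1/\delta))$ evaluations, and $\|\hat j-j_A(\cdot,\sigma)\|_\infty\le\sqrt2\,\delta$.*

*Proof.* The count follows from Lemma 3. Let $z=j_A(y,\sigma)$ and take $v$ from (2). Monotonicity gives

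$$\|(y-v,2z)-(y_\gamma-v_\gamma,2z_\gamma)\|\le\|y+v-\gamma\|.$$

Since $W$ is bounded, an error of $c\delta^2$ increases the square of this bound by at most $\delta^2$. So the true pair fits the sketch. Lemma 4 and (8) give $4(\hat j(y)-z)^2\le8\delta^2$. □

Let $q=\max(2,d)$. Call a family of functions *cheap* if, for all $\delta,\beta\in(0,1/2]$, each member can be approximated uniformly within $\delta$, with probability at least $1-\beta$, from $C\delta^{-q}\log^C(1/(\delta\beta))$ evaluations. The next lemma is the multilevel method of [7] in the form we need.

**Lemma 7.** *Let $\{\phi_\omega\}$ be a cheap family of functions bounded by $C$, on a subset of $\mathbb R^n$ of diameter at most $C$. Suppose that $\omega$ can be sampled and that $\mathbb E\phi_\omega$ is $1/2$-Hölder with constant $C$. Then $\mathbb E\phi_\omega$ is cheap.*

*Proof of the upper bounds in Theorem 2.* Slices are cheap by Lemma 6. For $s$ uniform on $[-R,R]$,

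$$h_A(y,\sigma)=\mathbb E\big[2R\,j_A(y,s)\mathbf 1_{s\le\sigma}\big].$$

This mean is $1/2$-Hölder by (3), so it is cheap by Lemma 7.

To recover a loss within $\delta$, apply Lemma 3 with accuracy $c\delta$ on the first $O(\log(1/\delta))$ shells and zero approximations on the rest. A union bound shows that the losses are cheap.

Now apply Lemma 7 again, with $\omega$ uniform on $\{1,\dots,T\}$. Lemma 2 supplies the Hölder bound, so $\bar f$ is cheap. Approximate it within $\epsilon/4$ and minimize the approximation over a $c\epsilon^2$-net of $\mathcal X$. The result is $\epsilon$-optimal.

For the deterministic bound, run Algorithm 1 at $O(1/\delta)$ equally spaced levels. Since $j_A$ is 1-Lipschitz in $\sigma$, this recovers $h_A$ within $O(\delta)$ from $O(\delta^{-n}\log(1/\delta))$ evaluations. Lemma 3 with $\delta_k=c\epsilon2^{k/2}$ then recovers one loss within $\epsilon/4$ from $O(\epsilon^{-n}\log(1/\epsilon))$ evaluations. Do this for every $t$ and minimize as before. □

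# 4 Hard Instances

All reference vectors in this section are zero. Let $Z$ be the ball of radius $1/8$ about $\frac34e_n$, and let $\Psi(x)=\frac14\operatorname{dist}(x,Z)^2$. This convex function has a $\frac12$-Lipschitz gradient of norm at most $13/16$ on $\mathcal X$. Its Hessian is at least $\frac14I$ where $x_n\le1/2$.

For $x_n>0$, write $x=r(y,1)$. Put $b=1/(6\sqrt n)$ and $U=(0,b)^d\times(1/4,1/2)$. Given a 1-Lipschitz function $a(y,r)$ that vanishes outside $U$, define

$$F_a(x)=\nabla\Psi(x)+c_0\,a(y,r)\,e_n,$$

with no perturbation when $x_n\le0$.

For a small constant $c_0$, the perturbation has norm and Lipschitz constant at most $1/8$. It is supported where $\nabla^2\Psi\succeq\frac14I$. Thus $F_a$ is 1-Lipschitz, and the symmetric part of its Jacobian is positive semi-definite almost everywhere. Hence $F_a\in\mathcal M$. Its loss is

$$f_{F_a,0}(x)=\Psi(x)-\Psi(0)+c_0\int_0^ra(y,s)\,ds.\tag{9}$$

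Divide $(0,b)^d$ into $k^d$ congruent open cubes $Y_i$. Let $a_i$ be the distance to the complement of the *column* $Y_i\times(1/4,1/2)$. Its integral along the axis of the column is at least $c/k$. The cones $V_i=\{r(y,1):y\in Y_i,\ r>0\}$ are disjoint, and the axis of each meets $Z$ at $r=3/4$.

## 4.1 Lower Bounds for Theorem 1

Every sum of a subset of the $a_i$ is 1-Lipschitz. By (9), these sums give $2^{k^d}$ losses at mutual distance at least $c/k$. This settles $n\ge3$.

Let $n=2$. By (1), $\mathcal W_\infty$ contains an $\eta$-separated family whose size has logarithm at least $c\eta^{-1}\log^{3/2}(1/\eta)$. Mollify its members with a kernel supported in $[-\eta/8,\eta/8]^2$. They stay in $\mathcal W_\infty$, remain $\eta/2$-separated, and now satisfy $|\partial_2^2\phi|\le C/\eta$.

Multiply them by a fixed smooth cutoff equal to one on a period square. Then translate and rescale the axes so that the supports lie in $U$. We obtain an $\eta/2$-separated family $\mathcal G$ of the same size with

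$$|\partial_y\partial_r\phi|\le C,\qquad|\partial_r^2\phi|\le C/\eta.$$

The second bound is too large for (9). We repair it by placing $k=\lceil1/\eta\rceil$ compressed copies side by side. For $\phi_0,\dots,\phi_{k-1}\in\mathcal G$, set

$$\phi(y,r)=\frac1k\sum_{i=0}^{k-1}\phi_i(ky-ib,r).$$

The summands have disjoint supports in $U$, so both $\partial_y\partial_r\phi$ and $\partial_r^2\phi$ are bounded by $C$. We may therefore take $a=c\,\partial_r\phi$ in (9).

Distinct choices give losses at distance at least $c\eta/k\ge c\eta^2$. The logarithm of their number is $k\log|\mathcal G|\ge c\eta^{-2}\log^{3/2}(1/\eta)$. Taking $\eta=C\sqrt\epsilon$ completes the proof of Theorem 1. □

These instances also confirm the strict inclusion OCO $\subset$ OMO asserted in [1]. The example printed there, with both coordinates equal to $x_1^2-x_1x_2+x_2^2$, fails monotonicity at the pair $(1,0)$, $(3/4,3/4)$.

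## 4.2 Lower Bounds for Theorem 2

Take $k=\lfloor c_1/\epsilon\rfloor$ for a small constant $c_1$. Draw $i$ uniformly and let every $F_t$ equal $F_{-a_i}$. Outside $V_i$, the map equals $\nabla\Psi$ and the loss is at least $-\Psi(0)$. The minimum loss is at most $-\Psi(0)-c/k$, so every $\epsilon$-optimal point lies in $V_i$.

Fix the random bits of an algorithm that uses $N$ evaluations, and run it on $\nabla\Psi$. Its queries and output meet at most $N+1$ cones. For every other $i$, its run on $F_{-a_i}$ is identical and fails. Its success probability is thus at most $(N+1)/k^d$, which forces $N\ge c\epsilon^{-d}$.

Next let $F_t\equiv\xi_te_1$, where the $\xi_t$ are independent signs whose common mean is either $3\epsilon$ or $-3\epsilon$. When $T\ge C\epsilon^{-2}$, their average is within $\epsilon$ of this mean with probability at least $0.99$. An $\epsilon$-optimal point then reveals the sign of the mean. Since $N$ evaluations reveal at most $N$ signs, the two laws of the transcript have relative entropy $O(N\epsilon^2)$. Pinsker's inequality forces $N\ge c\epsilon^{-2}$.

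Finally, suppose a deterministic algorithm uses fewer than $Tk^n/4$ evaluations, and run it with every $F_t=\nabla\Psi$. At least half of the columns receive at most $Tk/2$ evaluations. Choose such a column whose cone does not contain the output, and cut it into $k$ equal cells along its axis.

At least $Tk/2$ pairs of a round and a cell were never queried. For each $t$, let $-a^{(t)}$ be the sum, over the cells not queried in that round, of the distance to the complement of the cell. Replacing $F_t$ by $F_{a^{(t)}}$ changes neither the answers nor the loss of the output. Each unqueried pair lowers the total loss by at least $c/k^2$ at the point $r=3/4$ of the axis. The average loss there is at most $-\Psi(0)-c/k$, so the output is not $\epsilon$-optimal. □

# 5 Conclusion & Future Work

In the plane, the entropy of OMO exceeds that of OCO by a factor of order $\log^{3/2}(1/\epsilon)$. For $n\ge3$, it has the same order as the entropy of convex losses in $2n-2$ variables. Approximating $u_T$ in at most three dimensions takes, up to logarithms, no more evaluations than estimating the bias of a coin. In higher dimensions the exponent $n-1$ is unavoidable.

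We have not determined the logarithmic factors in Theorem 2 or the dependence of the constants on $n$. We also do not know the entropy of the path integral as a function of both endpoints, which is the class underlying the alternative regret of [1].

# 6 Appendix

## 6.1 Proof of Lemma 1

Let $M$ be a maximal monotone extension of $\Phi$ with domain $Q$, and let $N_K$ be the normal cone map of $K$. The inverse $M^{-1}$ has bounded range and hence full domain. Therefore

$$A=(M^{-1}+N_K)^{-1}$$

is maximal monotone. It extends $\Phi$ and takes values in $K$, so it too has full domain.

Let $\mu=\xi+p$ be a Minty decomposition. Then $\xi\in w^*+N_K(p)$ for some $w^*\in Q$ with $p\in M(w^*)$. Let $P(w)$ be the projection of $\mu-w$ onto $K$, so that $p=P(w^*)$. For $w\in Q$, firm nonexpansiveness of the projection gives

$$\|p-P(w)\|^2\le\langle p-P(w),w-w^*\rangle.$$

Add $0\le\langle\Phi(w)-p,w-w^*\rangle$ and write $D=\Phi-P$ to obtain

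$$\|p-P(w)\|^2\le\langle D(w),w-w^*\rangle.\tag{10}$$

We run the center of gravity method in the affine hull of $Q$. Starting from $Q_0=Q$, evaluate $\Phi$ at the centroid $w_i$ of $Q_{i-1}$ and set

$$Q_i=\{w\in Q_{i-1}:\langle D(w_i),w_i-w\rangle\ge0\}.$$

If $D(w_i)$ is orthogonal to $Q-Q$, then (10) gives $p=P(w_i)$ and we stop. Otherwise Grünbaum's inequality [16] says that the cut retains at most a fraction $1-1/e$ of the volume. After $N=O(\log(1/\alpha))$ steps, $\operatorname{vol}Q_N<\alpha^{\dim Q}\operatorname{vol}Q$.

Let $\Gamma$ be the set of pairs $(w',p')\in Q\times K$ that satisfy (10), in place of $(w^*,p)$, at all of $w_1,\dots,w_N$. This set is known, convex, and contains $(w^*,p)$.

For $(w',p')\in\Gamma$, the volume bound shows that some point $\tilde w\in w'+\alpha(Q-w')$ was removed at some step $i$. Hence

$$\|p'-P(w_i)\|^2\le\langle D(w_i),\tilde w-w'\rangle\le C\alpha.$$

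The possible values of $p'$ thus form a convex set covered by $N$ balls of radius $\sqrt{C\alpha}$. Its diameter is at most $2N\sqrt{C\alpha}$, which is at most $\eta$ for $\alpha=c\eta^4$. Any such $p'$ gives the required approximation $\mu=(\mu-p')+p'$. □

## 6.2 Proof of Lemma 2

Extend $F$ by Lemma 1, with $K$ the unit ball, and translate $o$ to the origin. Then $\|x\|,\|x'\|\le2$. Let $\lambda=\|x-x'\|\in(0,2]$. For $\tau\in[0,1]$ and $s>0$, monotonicity at $(\tau+s)x'$ and $\tau x$ gives

$$\langle F((\tau+s)x'),x'\rangle\ge\langle F(\tau x),x\rangle-\lambda-2\lambda/s.$$

The integral of the left side over $\tau$ is at most $f_{F,o}(x')+4s$. Taking $s=\sqrt\lambda$ gives

$$f_{F,o}(x)-f_{F,o}(x')\le6\sqrt\lambda+\lambda\le8\sqrt\lambda.$$

Exchanging $x$ and $x'$ finishes the proof. □

## 6.3 Proof of Lemma 7

It suffices to estimate the mean within $2\delta/3$ on a $c\delta^2$-net, which has $O(\delta^{-2n})$ points. Let $L$ be the least integer with $2^{-L}\le\delta/3$. Put $\phi_\omega^0=0$. For $\ell\ge1$, let $\phi_\omega^\ell$ be the result of a run with accuracy $2^{-\ell}$ and failure probability $\beta'$.

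For each $1\le\ell\le L$, average

$$N_\ell=\big\lceil CL^2\,4^{-\ell}\delta^{-2}\log(1/(\delta\beta))\big\rceil$$

independent copies of $\phi_\omega^\ell-\phi_\omega^{\ell-1}$. Each copy uses one fresh $\omega$ for both terms. Our estimate is the sum of these averages.

For the analysis, replace the result of every failed run by $\phi_\omega$. With $\beta'=\beta/(4\sum_\ell N_\ell)$, this changes the estimate with probability at most $\beta/2$. The differences are now bounded by $C2^{-\ell}$. Their expectations telescope to $\mathbb E\phi_\omega^L$, which is within $\delta/3$ of $\mathbb E\phi_\omega$.

By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$ every average is within $\delta/(3L)$ of its expectation at every net point. Up to logarithmic factors, the number of evaluations is

$$\delta^{-2}\sum_{\ell\le L}2^{(q-2)\ell}\le CL\,\delta^{-q}.\qquad\square$$

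# References

[1] I. Gemp and S. Mahadevan. Online monotone optimization. arXiv:1608.07888, 2016.

[2] I. Gemp and S. Mahadevan. Online monotone games. arXiv:1710.07328, 2017.

[3] Q. Meng and J. Liu. A unified analysis method for online optimization in normed vector space. arXiv:2112.12134, 2021.

[4] E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.

[5] A. Guntuboyina and B. Sen. Covering numbers for convex functions. *IEEE Trans. Inform. Theory* 59, 2013.

[6] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.

[7] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity* 15, 1999.

[8] H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Second edition, Springer, 2017.

[9] J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.* 116, 1993.

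[10] M. Talagrand. The small ball problem for the Brownian sheet. *Ann. Probab.* 22, 1994.

[11] V. N. Temlyakov. On two problems in the multivariate approximation. *East J. Approx.* 4, 1998.

[12] V. N. Temlyakov. On the entropy numbers of the mixed smoothness function classes. arXiv:1602.08712, 2016.

[13] I. Izmestiev. Projective background of the infinitesimal rigidity of frameworks. *Geom. Dedicata* 140, 2009.

[14] G. Alberti and L. Ambrosio. A geometrical approach to monotone functions in $\mathbb R^n$. *Math. Z.* 230, 1999.

[15] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.

[16] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10, 1960.
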